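# Cube Root Asymptotics for Functional Linear Partial Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial quantile regression (PQR) basis is defined by maximizing the quantile covariance between the response and a standardized projection of the covariate. Existing asymptotic theory concerns a convex reformulation. We study the maximizer itself, computed from $d=o(n)$ scores of the covariate. The first population direction is correct for every slope and every independent error with a positive continuous density if and only if the scores are elliptical. For Gaussian scores, or bounded scale mixtures of them, and independent errors with a positive Lipschitz density, the one-component fit converges at the cube root rate. For fixed $d$ it has a limit law of Chernoff type. For $d\to\infty$ we find its error exactly: it is $(d/n)^{1/3}$ times an explicit constant, obtained from the ground state energy of a spherical spin glass. Under the same assumptions a second component restores the efficiency of ordinary quantile regression. For sub-Gaussian scores and heteroscedastic errors with bounded, locally positive densities, $O(\log(n/d))$ components suffice.

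**Keywords:** Partial quantile covariance; PQR basis; Cube root asymptotics; Growing dimension; Lévy Brownian motion; Spin glass.

## 1 Introduction

Partial least squares (PLS) reduces a covariate to a few projections chosen for their covariance with the response. Since covariance is bilinear, these projections span a Krylov space. The theory for functional covariates rests on this fact (Delaigle and Hall, 2012; Babii et al., 2024).

Consider now the functional linear quantile model
$$y=\alpha+\int_0^1Z(t)\gamma(t)\,dt+\varepsilon,\qquad Q_\tau(\varepsilon\mid Z)=0,\tag{1}$$
for which Kato (2012) obtained optimal rates using principal components. Partial quantile regression (PQR) is the analogue of PLS for (1). It was introduced by Dodge and Whittaker (2009) and carried to functional data by Yu et al. (2016); see Méndez-Civieta et al. (2022) for a variant. Its basis maximizes the *quantile covariance*, the slope of a quantile regression of $y$ on a standardized projection of $Z$.

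This criterion is neither linear nor smooth in the direction of projection. Yu et al. (2017) identified its asymptotic theory as the main difficulty of the method. They proposed an alternative formulation (APQR), which they describe as equivalent, and stated root-$n$ asymptotic normality for it. The APQR objective depends on the basis functions only through their sum. Once the smoothing is removed, its fit is therefore ordinary quantile regression on all $d$ scores. This leaves open how the maximizer of the quantile covariance behaves, and whether the two formulations agree.

We answer both questions. Suppose that the $d$ scores are Gaussian, the linear predictor has standard deviation $s$, and the error is independent with a positive Lipschitz density $f$. Our main result, Theorem 4.2, shows that the one-component PQR fit satisfies
$$\frac nd\,\|\hat\gamma_1-\gamma\|_\Sigma^3\ \xrightarrow{\ P\ }\ \frac{3\sqrt3}{4\sqrt\pi}\,\frac{s^2}{f(0)}\qquad(d\to\infty,\ d/n\to0),\tag{2}$$
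where $\|\cdot\|_\Sigma$ is the prediction norm. For fixed $d$, $n^{1/3}(\hat\gamma_1-\gamma)$ has a limit of Chernoff type. So one-component PQR has asymptotic efficiency zero relative to APQR, although the two agree in the population.

The loss can be repaired. In the same model, the fit with two sequentially extracted components is asymptotically equivalent to APQR (Theorem 4.3). For non-elliptical scores or heteroscedastic errors, the first direction can be wrong even in the population (Theorem 4.1). Logarithmically many components then suffice, under sub-Gaussian and density conditions (Proposition 3.1).

Cube root limits in fixed dimension go back to Chernoff (1964) and Kim and Pollard (1990). In growing dimension the closest work is that of Mukherjee et al. (2021), who found the rate of the maximum score estimator up to logarithmic factors. We know of no earlier exact constant for a cube root estimator in growing dimension.

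Our proof compares the sample criterion with a Lévy Brownian motion. The link between Gaussian fields with isotropic increments and spin glasses is known (Fyodorov and Sommers, 2007; Klimovsky, 2012), and we use the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). Reading the error of an estimator from suprema over balls follows Chatterjee (2014).

Section 2 defines the criterion. Section 3 describes the extraction of further components and its convergence. Section 4 contains the asymptotic results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Partial Functional Linear Quantile Regression

Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u\{\tau-1(u<0)\}$. Let $S_d$ be a nonrandom subspace of $L_2[0,1]$ of dimension $d\ge2$, and let $z\in\mathbb R^d$ hold the scores of $Z$ on a basis of $S_d$. Until Corollary 4.4 we suppose that $\gamma\in S_d$, so that (1) reads
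$$y=\alpha+z^T\gamma+\varepsilon .$$
The discretized model of Yu et al. (2017) has the same form. We keep the intercept and omit scalar covariates.

We observe $n$ independent copies of $(y,z)$. Let $\Sigma$ be the covariance matrix of $z$, assumed nonsingular, and let $\hat\Sigma$ be the sample covariance matrix. Write
$$\|\theta\|_\Sigma^2=\theta^T\Sigma\theta,\qquad \|\theta\|_n^2=\theta^T\hat\Sigma\theta,\qquad s=\|\gamma\|_\Sigma .$$
For $\|\phi\|_n=1$, the sample quantile covariance $\mathrm{COV}_{qr}(y,z^T\phi)$ is the slope $b$ in
$$\min_{a,b}\sum_{i=1}^n\rho_\tau(y_i-a-b\,z_i^T\phi).\tag{3}$$
If several slopes are optimal, we take the largest. The population version uses $\|\phi\|_\Sigma=1$ and the expected loss, centred to avoid moment conditions on $\varepsilon$.

The first PQR direction and the one-component fit are
$$\hat\phi_1\in\mathop{\arg\max}_{\|\phi\|_n=1}\mathrm{COV}_{qr}(y,z^T\phi),\qquad \hat\gamma_1=\mathrm{COV}_{qr}(y,z^T\hat\phi_1)\,\hat\phi_1 .\tag{4}$$
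This is criterion (8) of Yu et al. (2016). Criterion (8) of Yu et al. (2017) is the same criterion applied to the sum of the basis functions.

The maximum is attained when $\hat\Sigma$ is nonsingular, because the optimal vectors $b\phi$ in (3) form a compact set. Ties are broken by maximizing $\zeta^T\hat\gamma_1$ for an auxiliary $\zeta\sim N(0,\hat\Sigma)$. This keeps the procedure affine equivariant.

## 3 Sequential Partial Quantile Regression

**Extraction of the Basis** Yu et al. (2016) obtain later directions by repeating (4) after removing the earlier components from the response and from the covariate.

> **Algorithm 1** (Exact PQR with $K\le d$ components)
>
> 1. **Initialization:** compute $\hat\phi_1$ and $\hat\gamma_1$ from (4).
> 2. **Repeat** for $k=1,\dots,K-1$:
>
>    (a) Let $\hat\phi_{k+1}$ maximize $\mathrm{COV}_{qr}(y-z^T\hat\gamma_k,z^T\phi)$ subject to $\|\phi\|_n=1$ and $\phi^T\hat\Sigma\hat\phi_j=0$ for $j\le k$.
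>
>    (b) Let $\hat\gamma_{k+1}$ be a quantile regression slope, fitted with an intercept, in the span of $\hat\phi_1,\dots,\hat\phi_{k+1}$.
> 3. **Output:** $\hat\gamma_K$.

Let $\tilde\gamma$ be an ordinary quantile regression slope on all $d$ scores, that is, the unsmoothed APQR fit.

**Convergence** The law of $(y,z)$ may depend on $n$. The bounds in the following conditions do not.

**(C1)** The vector $\Sigma^{-1/2}(z-Ez)$ has bounded sub-Gaussian norm, and $s$ is bounded away from $0$ and $\infty$.

**(C2)** Given $z$, the error has $\tau$-quantile zero and a density that is bounded above, and bounded away from zero on each compact interval, uniformly in $z$.

Put
$$D=\frac dn\log^2\frac nd .$$

**Proposition 3.1.** *Assume (C1), (C2) and $d/n\to0$. There are constants $C,c>0$ such that, with probability tending to one,*
$$\|\hat\gamma_K-\tilde\gamma\|_\Sigma\le C(e^{-cK}+D)\qquad\text{for all }K\le d .$$

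Since $D=o(\sqrt{d/n})$, a multiple of $\log(n/d)$ components makes PQR asymptotically equivalent to APQR.

## 4 Asymptotic Properties

**Identifiability** We first determine when one component is enough in the population.

**Theorem 4.1.** *Let $z$ have a finite nonsingular covariance matrix. The following are equivalent.*

1. *For every $\gamma\ne0$ and every independent error with a positive continuous density, $\gamma/s$ maximizes the population quantile covariance.*
2. *The law of $z$ is elliptical.*

*When they hold, the maximizer is unique. For no law of $z$ does statement 1 extend to all errors satisfying (C2).*

The implication from 2 to 1 is the familiar argument of Li and Duan (1989). The converse uses a characterization due to Eaton (1986). The theorem leads us to the following model.

**(C3)** We have $z-Ez=Wg$, where $g\sim N(0,\Sigma)$ and $W$ is positive and bounded with $EW^2=1$. The variables $W$, $g$ and $\varepsilon$ are independent. The density $f$ of $\varepsilon$ has a bounded Lipschitz constant.

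Write $f_0=f(0)$ and $\mu_3=EW^3$. Gaussian scores have $\mu_3=1$.

**Asymptotics of the First Component** A Lévy Brownian motion $B$ on a Euclidean space is the continuous centred Gaussian field with $B(0)=0$ and $E\{B(v)-B(v')\}^2=|v-v'|$.

**Theorem 4.2** (Cube root law). *Assume (C1)–(C3).*

1. *If $d$ and the law of $(y,z)$ are fixed, then*
$$n^{1/3}\Sigma^{1/2}(\hat\gamma_1-\gamma)\ \xrightarrow{\ d\ }\ \Big(\frac{4\sqrt{2/\pi}\,\mu_3s^2}{f_0}\Big)^{1/3}\mathop{\arg\max}_v\{B(v)-|v|^2\},$$
*where $B$ is a Lévy Brownian motion on the orthogonal complement of $\Sigma^{1/2}\gamma$.*

2. *Suppose that $d\to\infty$ and $d/n\to0$, and put*
$$r_*=\Big(\frac{3\sqrt3\,\mu_3s^2}{4\sqrt\pi\,f_0}\Big)^{1/3}.$$
*Then*
$$\|\hat\gamma_1-\gamma\|_\Sigma=\{r_*+o_P(1)\}(d/n)^{1/3},\tag{5}$$
$$\max_{\|\phi\|_n=1}\mathrm{COV}_{qr}(y,z^T\phi)=s+\Big\{\frac{3r_*^2}{2s}+o_P(1)\Big\}(d/n)^{2/3}+O_P(n^{-1/2}).\tag{6}$$
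*Moreover, for every nonrandom $w\neq0$ with $w^T\gamma=0$,*
$$\frac{n^{1/3}d^{1/6}\,w^T\hat\gamma_1}{r_*(w^T\Sigma^{-1}w)^{1/2}}\ \xrightarrow{\ d\ }\ N(0,1).\tag{7}$$

For $d=2$ the limit in part 1 is a scaled Chernoff distribution. In growing dimension a normal limit appears, with a variance larger than the parametric one by a factor of order $(n/d)^{1/3}$. By (6), the bias of the maximal quantile covariance dominates $n^{-1/2}$ once $d\gg n^{1/4}$.

The mechanism is as follows. Tilting $\gamma$ by an orthogonal vector $v$ lowers the population criterion by order $|v|^2$. It also changes the signs of about $n|v|$ residuals, which moves the fitted slope by order $\sqrt{|v|/n}$. Maximizing over $v$ multiplies this noise by $\sqrt d$. The two effects balance at $|v|^3\asymp d/n$.

**Asymptotics of Further Components** Each later component repeats this search with a smaller signal, and so makes a smaller error.

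**Theorem 4.3** (Two components are efficient). *Assume (C1)–(C3) and $d/n\to0$. For each fixed $K\le d$,*
$$\|\hat\gamma_K-\tilde\gamma\|_\Sigma=O_P\big(D^{1-(2/3)^K}\big).$$
*For $K\ge2$ this is $o_P(\sqrt{d/n})$, with the following consequences.*

1. *If $d$ and the law of $(y,z)$ are fixed, then $\sqrt n(\hat\gamma_K-\gamma)\xrightarrow{d}N\{0,\tau(1-\tau)f_0^{-2}\Sigma^{-1}\}$.*
2. *If $d\to\infty$, then $\|\hat\gamma_K-\gamma\|_\Sigma^2=\{\tau(1-\tau)f_0^{-2}+o_P(1)\}\,d/n$.*

We finally allow $\gamma\notin S_d$. For $\theta\in L_2[0,1]$ let $\|\theta\|_Z^2=\operatorname{Var}\int Z\theta$, and let $b_d=\min_{\theta\in S_d}\|\theta-\gamma\|_Z$.

**Corollary 4.4.** *In (1), let $Z$ be a Gaussian process with $s=\|\gamma\|_Z>0$, and let $\varepsilon$ be independent of $Z$ with a positive Lipschitz density. If $d\to\infty$, $d/n\to0$ and $b_d\to0$, then*
$$\|\hat\gamma_1-\gamma\|_Z^2=b_d^2+\{r_*^2+o_P(1)\}\Big(\frac dn\Big)^{2/3},\qquad \|\hat\gamma_2-\gamma\|_Z^2=b_d^2+\Big\{\frac{\tau(1-\tau)}{f_0^2}+o_P(1)\Big\}\frac dn .$$

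If $b_d^2\asymp d^{-q}$, the best such choice of $d$ gives the rate $n^{-2q/(3q+2)}$ with one component. With two components it gives the usual nonparametric rate $n^{-q/(q+1)}$.

## 5 Discussions

Maximizing the quantile covariance and minimizing the check loss are different statistical procedures. Under (C1)–(C3) they agree in the population, yet the first is a cube root estimator. In that model the number of components should be at least two, even though one suffices in the population.

Our results concern the global maximizer that defines PQR. They do not cover the SIMPQR algorithm, which forms a direction from pointwise quantile covariances, and we give no efficient algorithm for (4). The exponents in Theorem 4.3 are only upper bounds for $K\ge2$. The subspace $S_d$ is nonrandom, and scalar covariates are not treated. It would be interesting to know whether (2) has an analogue for non-elliptical designs in which the first population direction happens to be correct.

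## 6 Appendix

By affine equivariance we take $Ez=0$, $\Sigma=I$, $\alpha=0$ and $\gamma=(s,0,\dots,0)^T$. Put
$$\kappa=d/n,\qquad \ell=\log(1/\kappa),\qquad \delta=\kappa^{1/3},$$
so that $D=\kappa\ell^2$. Let $x=(1,z^T)^T$, and let $P_n$ be the empirical measure. A fit with intercept $a$ and slope $\theta$ is represented by $h=(a,\theta-\gamma)$. Its loss is $L_n(h)=P_n\rho_\tau(\varepsilon-x^Th)$.

We write $G(h)=(G_a,G_z)$ for any subgradient of $L_n$ at $h$. One choice is $G^\circ(h)=P_n\{1(\varepsilon<x^Th)-\tau\}x$, whose mean we denote by $\bar G(h)$. Let $\tilde h$ represent the full fit and $h_k$ the fit with $k$ components, where $\hat\gamma_0=0$.

A *line fit* from $h_k$ in direction $\phi$ is a minimizer of $L_n$ over the plane $\{h_k+(a,u):a\in\mathbb R,\ u\in\mathbb R\phi\}$. It has a subgradient with $G_a=0$ and $\phi^TG_z=0$. Each step of PQR selects, among all line fits in admissible directions, one whose increment $u$ has the largest norm $\|u\|_n$.

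### 6.1 Uniform Bounds

**Lemma 6.1.** *Assume (C1), (C2) and $\kappa\to0$. With probability tending to one the following hold.*

*(a) For every intersection $A$ of at most three open or closed half-spaces in the variables $(z,\varepsilon)$, or in $(z,\varepsilon,W)$ under (C3),*
$$|P_nA-PA|\le C(\sqrt{\kappa\ell\,PA}+\kappa\ell).$$

*(b) For all $h,h'$ and all choices of subgradients,*
$$|G(h)-G(h')-\bar G(h)+\bar G(h')|\le C(\sqrt{D|h-h'|}+D).$$

*Proof.* Consider a class of sets with shatter coefficient $\mathbb S$. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives $|P_nA-PA|\le C(\sqrt{\nu PA}+\nu)$ for all $A$ with probability at least $1-p$, where $\nu=\log\{8\mathbb S(2n)/p\}/n$. Here $\log\mathbb S(2n)\le Cd\ell$. Taking $p=\kappa$ proves (a).

For (b), let $k=d+1$, and let $T$ be a large multiple of $\sqrt\ell$. With probability tending to one,
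$$\sum_{i\in I}|x_i^Te|\le kT\quad\text{for all }|I|=k\text{ and all unit vectors }e.\tag{8}$$
This follows from the sub-Gaussian tail bound and a union bound over $\binom nk$ sets, $2^k$ sign patterns and a $1/2$-net of size $5^k$.

Almost surely no $h$ has more than $k$ zero residuals. Hence (8) gives $|G-G^\circ|\le C\kappa T$, and it suffices to treat $G^\circ$. By (8), fewer than $k$ observations have $|x_i^Te|>T$. Truncating $x^Te$ to $[-T,T]$ therefore changes $e^TG^\circ$ by at most $C\kappa T$. It changes $e^T\bar G$ by at most $\kappa$.

After truncation, $e^T\{G^\circ(h)-G^\circ(h')\}$ is an integral over $t\in[0,T]$ of signed empirical probabilities of the sets $\{x^Th'\le\varepsilon<x^Th,\ \pm x^Te>t\}$, and of the same sets with $h$ and $h'$ exchanged. Each has probability at most $C|h-h'|$. Now apply (a). ∎

We also have $\|\hat\Sigma-I\|=O_P(\sqrt\kappa)$ (Vershynin, 2018, Theorem 4.6.1) and $E|G(0)|^2\le\kappa$. We work from now on with large $n$, on the event of Lemma 6.1 and the event
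$$\|\hat\Sigma-I\|+|G(0)|\le C\sqrt\kappa .\tag{9}$$
The probability of (9) is as close to one as we wish when $C$ is large. Proposition 3.1 uses only that the left side tends to zero.

**Lemma 6.2.** *For $h,h'$ in any fixed bounded set, with $\Delta=|h-h'|$,*
$$|G(h)-G(h')|\le C(\Delta+D),\qquad \{G(h)-G(h')\}^T(h-h')\ge c\Delta^2-CD^2,\tag{10}$$
$$c\Delta^2-CD^2\le L_n(h')-L_n(h)-G(h)^T(h'-h)\le C(\Delta^2+D^2).\tag{11}$$
*Moreover $|\tilde h|\le C\sqrt\kappa$, and all the $h_k$ and all line fits lie in a fixed bounded set.*

*Proof.* The map $\bar G$ is Lipschitz by (C2). For a large constant $M$, the lower bound on the density and the fourth moment bound give
$$\{\bar G(h)-\bar G(h')\}^T(h-h')\ge cE\big[\{x^T(h-h')\}^2;\ |x^Th|,|x^Th'|\le M\big]\ge c\Delta^2/2 .$$
Lemma 6.1(b) and Young's inequality yield (10). Integrating along the segment from $h$ to $h'$ yields (11). For the lower bound, use monotonicity of $G$ on the first half of the segment and (10) on the second.

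By (9) and (11), $L_n(h)-L_n(0)\ge c|h|^2-C\sqrt\kappa|h|-CD^2$ for $|h|\le1$. Convexity then gives $L_n(h)-L_n(0)\ge c|h|/2$ for $|h|\ge1$, and so $|\tilde h|\le C\sqrt\kappa$. Every fit in question has loss at most $L_n(0,-\gamma)\le L_n(0)+C$, so it is bounded. ∎

**Lemma 6.3.** *Assume also (C3), and put $\eta(r)=r^2+\sqrt{Dr}+D$. For $|h-\tilde h|\le1$,*
$$|G(h)-f_0(h-\tilde h)|\le C\eta(|h-\tilde h|).\tag{12}$$
*Suppose that an affine subspace passes within distance $r=o(1)$ of $\tilde h$. Then every minimizer of $L_n$ over it lies within $C\eta(r)$ of the orthogonal projection $h^\flat$ of $\tilde h$ onto it.*

*Proof.* The Jacobian of $\bar G$ is $Ef(x^Th)xx^T=f_0I+O(|h|)$ in operator norm. Lemma 6.1(b), with $h'=\tilde h$ and $G(\tilde h)=0$, gives (12).

Let $h$ lie in the subspace with $|h-h^\flat|=t:=C_1\eta(r)$. By (12),
$$G(h)^T(h-h^\flat)\ge f_0t^2-Ct\,\eta(r+t).$$
Since $\eta(r+t)\le2\eta(r)+2t^2+t/\sqrt{C_1}$, the right side is positive when $C_1$ is large. By convexity no minimizer lies at distance $t$ or more from $h^\flat$. ∎

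### 6.2 Proof of Proposition 3.1

Let $k<d$, and suppose that $\sigma=|h_k-\tilde h|\ge C_2D$ with $C_2$ large. Choose a subgradient $G$ at $h_k$ with $G_a=0$ and $G_z\perp\hat\phi_1,\dots,\hat\phi_k$. By (10), $|G|\ge c\sigma$. The direction $\phi=\hat\Sigma^{-1}G_z$ is admissible, and $\phi^TG_z\ge c\sigma|\phi|$.

Let $h'=h_k+(a,u)$ be a line fit in this direction. Let $G'$ be its subgradient with $G'_a=0$ and $\phi^TG'_z=0$. Then $|G'-G|\ge c\sigma$, so $\Delta=|h'-h_k|\ge c\sigma$ by (10). Again by (10),
$$c\Delta^2\le(G_z'-G_z)^Tu\le C\Delta|u| .$$
Thus $|u|\ge c\sigma$. The line fit selected by PQR therefore also has an increment of length at least $c\sigma$.

That line fit minimizes $L_n$ over a plane containing $h_k$. By (11), it lowers the loss by at least $c\sigma^2\ge c'\{L_n(h_k)-L_n(\tilde h)\}$. The refit $h_{k+1}$ does at least as well.

So the excess loss contracts by the factor $1-c'$ until $\sigma<C_2D$. From then on it is at most $CD^2$, because it never increases. A last use of (11) completes the proof. ∎

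### 6.3 Proof of Theorem 4.1

Let $F$ be the distribution function of the error. The population loss is strictly convex and has a minimizer, so its line fits exist and are unique. Its gradient at $h=(a,u)$ is $\bar G(h)=E\{F(a+z^Tu)-\tau\}x$. The quantile covariance in the direction of $\gamma$ equals $|\gamma|$.

*Sufficiency.* Suppose that $z$ is spherical. For $u\ne0$ we have $E(z\mid z^Tu)=(z^Tu)u/|u|^2$, so $\bar G_z(h)=\lambda u$ with $\lambda>0$. The slope $\theta$ of a line fit in direction $\phi$ thus satisfies $\phi^T(\theta-\gamma)=0$. Hence the quantile covariance is $\phi^T\gamma$, which is uniquely maximized at $\gamma/s$.

*Necessity.* Suppose that $z$ is not spherical. By Eaton (1986), there are nonzero orthogonal vectors $u,w$ such that $E(z^Tw\mid z^Tu)$ is not almost surely zero. Let $\Phi$ be the standard normal distribution function. Gaussian convolution is injective on finite signed measures, so $E\{z^Tw\,\Phi(z^Tu+c_0)\}\ne0$ for some $c_0$.

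Fix $0<p<\min(\tau,1-\tau)$ and put
$$F_m(t)=p\,\Phi(t+c_0)+(1-p)\,\Phi(t/m+c_m),$$
with $c_m$ chosen so that $EF_m(z^Tu)=\tau$. The second term contributes $O(1/m)$ to $E\{z^Tw\,F_m(z^Tu)\}$. This expectation is therefore nonzero for large $m$. Choose $a$ with $F_m(-a)=\tau$, and give the error the distribution function $F=F_m(\cdot-a)$.

Now set $\theta=Mw+u/2$ and $\gamma=Mw-u/2$, so that $|\theta|=|\gamma|$. At $h=(a,u)$ we have $\bar G_a=0$. Also $\theta^T\bar G_z$ is a nonconstant affine function of $M\in\mathbb R$, and we choose $M$ to make it negative. By convexity the line fit in direction $\theta$ has slope $b\theta$ with $b>1$. Its quantile covariance exceeds $|\gamma|$.

*Heteroscedastic errors.* By the preceding part we may suppose that $z$ is spherical. Take a unit vector $w\perp\gamma$, and let $k(z)=2+\operatorname{sign}(z^T\gamma\,z^Tw)$. Put $\varepsilon=\varepsilon_0/k(z)$, where $\varepsilon_0$ is an independent normal variable with $\tau$-quantile zero.

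Since $k$ is even, the Hessian at the truth is block diagonal. Its slope block $H$ is proportional to $Ek(z)zz^T$, so $\gamma^THw>0$. Let $b(t)(\gamma+tw)$ be the slope of the line fit in direction $\gamma+tw$. The implicit function theorem gives $b'(0)=-\gamma^THw/\gamma^TH\gamma\ne0$. As $|\gamma+tw|$ has derivative zero at $t=0$, the direction of $\gamma$ is not even a critical point. ∎

### 6.4 The Maximum of a Lévy Brownian Motion

We use the ground state formula for spherical spin glasses.

**Lemma 6.4** (Chen and Sen, 2017; Jagannath and Tobasco, 2017). *Let $\xi$ be a polynomial with nonnegative coefficients. Let $H_N$ be the centred Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\xi(v^Tv')$. Then*
$$\lim_{N\to\infty}\frac{E\max H_N}{\sqrt N}=\inf_\psi\mathcal P_\xi(\psi),\qquad \mathcal P_\xi(\psi)=\frac12\Big\{\xi'(0)\psi(0)+\int_0^1\Big(\xi''\psi+\frac1\psi\Big)\Big\},$$
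*where $\psi$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.*

The formula is usually stated with a nonrandom external field of squared strength $\xi'(0)$. The linear term of $H_N$ is equivalent to such a field, by rotation invariance and the law of large numbers. The constant term does not affect $E\max H_N$.

**Lemma 6.5.** *For a Lévy Brownian motion $B$ on $\mathbb R^N$,*
$$N^{-1/2}\,E\max_{|v|\le1}B(v)\ \longrightarrow\ g_*:=(27/2)^{1/4}.$$

*Proof.* The map $v\mapsto(v,\sqrt{1-|v|^2})$ sends the unit ball into the unit sphere of $\mathbb R^{N+1}$ without decreasing distances. By the Sudakov–Fernique inequality it therefore suffices to treat the maximum over the sphere. There $B$ has covariance $\xi(v^Tv')$, where
$$\xi(q)=1-\sqrt{(1-q)/2},\qquad \xi'(q)=2^{-3/2}(1-q)^{-1/2},\qquad \xi''(q)=2^{-5/2}(1-q)^{-3/2}.$$

The Taylor coefficients of $\xi$ are nonnegative. Let $\xi_m$ be its Taylor polynomial of degree $m$. In law, $B$ is the sum of independent fields with covariances $\xi_m$ and $\xi-\xi_m$. The second has variance $\epsilon_m\to0$, and its increments have variance at most $|v-v'|$. By Dudley's bound its expected maximum is at most
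$$C\sqrt N\int_0^{2\sqrt{\epsilon_m}}\sqrt{\log(1+2/t^2)}\,dt .$$
The integral tends to zero with $m$. By Lemma 6.4, it remains to show that $\inf\mathcal P_{\xi_m}\to g_*$.

The ratio $\xi'(q)/q$ is smallest at $q_0=2/3$, where it equals $\beta:=\xi''(q_0)$. Direct calculation gives
$$q_0\sqrt\beta+\int_{q_0}^1\sqrt{\xi''}=2^{-5/4}3^{-1/4}(2+4)=g_* .$$

For the upper bound take $\psi_*(q)=\xi''(\max(q,q_0))^{-1/2}$. This is the form of minimizer found by Chen and Sen (2017) under full replica symmetry breaking. It is nonincreasing and concave. Since $\xi'(q_0)=q_0\beta$, we get $\mathcal P_{\xi_m}(\psi_*)\le\mathcal P_\xi(\psi_*)=g_*$. Adding a constant that tends to zero makes $\psi_*$ positive, so $\inf\mathcal P_{\xi_m}\le g_*$.

For the lower bound put $\beta_m=\min_{0<q\le q_0}\xi_m'(q)/q$, which tends to $\beta$. Consider the measure with an atom $\xi_m'(0)$ at zero and density $\xi_m''$. It gives $[0,q]$ mass at least $\beta_mq$ for $q\le q_0$. Hence every positive nonincreasing $\psi$ satisfies
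$$\xi_m'(0)\psi(0)+\int_0^{q_0}\xi_m''\psi\ \ge\ \beta_m\int_0^{q_0}\psi .$$
The arithmetic–geometric mean inequality now gives
$$\mathcal P_{\xi_m}(\psi)\ge q_0\sqrt{\beta_m}+\int_{q_0}^1\sqrt{\xi_m''} .$$
The right side tends to $g_*$ by monotone convergence. ∎

### 6.5 Proof of Theorem 4.2

*Step 1: an identity for line fits.* Let $h=(a,u)$ be a line fit from $h_0$. Let $\theta=\gamma+u$ be its slope, and let $G$ be its subgradient with $G_a=0$ and $\theta^TG_z=0$. Put $R=G-G(0)-\bar G(h)$. By Lemma 6.1(b), $|R|\le C(\sqrt{D|h|}+D)$.

Gaussian integration by parts gives $\bar G_z(h)=\lambda u$, with $\lambda=E\{W^2f(x^Th)\}$. As $h$ is bounded, $\lambda\ge c$ and $1/\lambda=1/f_0+O(|h|)$. The equation $\theta^TG_z=0$ becomes
$$\gamma^Tu+|u|^2=-f_0^{-1}\gamma^T\{G_z(0)+R_z\}+O\{|h|(\sqrt\kappa+|R|)\}.$$
By (9), $\|\theta\|_n^2=\|\gamma\|_n^2+2\gamma^Tu+|u|^2+O(\sqrt\kappa|h|)$. Put $c_n=\|\gamma\|_n^2-2\gamma^TG_z(0)/f_0$. Then, uniformly over line fits,
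$$\|\theta\|_n^2=c_n-|u|^2-\frac2{f_0}\gamma^TR_z+O\{|h|(\sqrt\kappa+|R|)\}.\tag{13}$$

*Step 2: reduction to a half-space process.* For $v\perp\gamma$ define
$$X_n(v)=\frac1n\sum_{i=1}^nz_{i1}\{1(\varepsilon_i<0)-1(\varepsilon_i<z_i^Tv)\},\qquad \Psi(v)=\frac{2s}{f_0}X_n(v)-|v|^2 .$$

Let $|v|\le\delta\ell$, and consider any line fit in direction $\gamma+v$. The projection of $\tilde h$ onto its plane is $(0,v)+O(|v|^2+\sqrt\kappa)$. Also $\eta(2\delta\ell)=o(\sqrt\kappa)$. Lemma 6.3 therefore gives
$$h=(0,v)+O(\sqrt\kappa).\tag{14}$$
Apply Lemma 6.1(b) to $h$ and $(0,v)$, using $G^\circ$ at the second point. Since $\gamma^T\bar G_z(0,v)=0$, we get $\gamma^TR_z=-sX_n(v)+O(\kappa^{3/4}\ell)$. So (13) becomes
$$\|\theta\|_n^2=c_n+\Psi(v)+O(\kappa^{3/4}\ell).\tag{15}$$
The remainder is uniform in $v$, and it is $o(\delta^2)$.

We next show that (15) covers the maximizer $h_1=(a,u)$. The equation $G_a=0$ gives $|F(a)-\tau|\le C(|u|+\sqrt D)$, and hence $|h_1|\le C(|u|+\sqrt D)$. Comparing (13) at $h_1$ with (15) at $v=0$ gives
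$$|u|^2\le C(\sqrt{D|h_1|}+\kappa^{3/4}\ell).$$
Thus $|h_1|\le CD^{1/3}=o(\delta\ell)$. It follows that $\hat\gamma_1$ is parallel to $\gamma+\hat v$ for some $\hat v\perp\gamma$ with $|\hat v|\le\delta\ell/2$. By (14) and (15),
$$\hat\gamma_1-\gamma=\hat v+O(\sqrt\kappa),\qquad \Psi(\hat v)\ge\sup_{|v|\le\delta\ell}\Psi(v)-o(\delta^2).\tag{16}$$

*Step 3: Gaussian comparison.* Let $\mathcal F$ be generated by the $\varepsilon_i$, the $W_i$ and the last $d-1$ coordinates of the $z_i$. Given $\mathcal F$, the $z_{i1}$ are independent $N(0,W_i^2)$. So $X_n$ is conditionally a centred Gaussian process, with
$$nE[\{X_n(v)-X_n(v')\}^2\mid\mathcal F]=P_nW^2\,|1(\varepsilon<z^Tv)-1(\varepsilon<z^Tv')| .$$

Put $\omega=f_0\mu_3\sqrt{2/\pi}$. For $|v|,|v'|\le\delta\ell$, the right side has mean $\omega|v-v'|+O(\delta^2\ell^2)$, because $f$ is Lipschitz. It deviates from its mean by $O(\delta^2\ell)$, by Lemma 6.1(a) integrated over the level sets of $W$. Hence, on an $\mathcal F$-measurable event of probability tending to one, it equals $\omega|v-v'|+O(\delta^2\ell^2)$ uniformly.

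For $0\le r\le\ell$ let $M(r)=\max_{|v|\le r\delta}X_n(v)$. Choose a finite subset $\mathcal T$ of this ball that contains a $\kappa$-net and one point for each attainable pattern of the indicators $1(\varepsilon_i<z_i^Tv)$. We can take $\log|\mathcal T|\le Cd\ell$. Then $M(r)=\max_{\mathcal T}X_n$.

If the increment variances of two centred Gaussian vectors indexed by $\mathcal T$ differ by at most $\epsilon$, their expected maxima differ by at most $C\sqrt{\epsilon\log|\mathcal T|}$ (Chatterjee, 2005). Comparing $X_n$ with $\sqrt{\omega/n}\,B$ thus costs $O(\delta\sqrt\kappa\,\ell^{3/2})$. By Dudley's bound, replacing $\mathcal T$ by the whole ball for the latter field costs $O(\kappa\sqrt\ell)$. Both are $o(\delta^2)$.

Let $g_d=d^{-1/2}E\max_{|v|\le1}B(v)$, with $B$ on $\mathbb R^{d-1}$. Brownian scaling gives, uniformly in $r\le\ell$,
$$E\{M(r)\mid\mathcal F\}=\delta^2\{g_d\sqrt{\omega r}+o(1)\},\qquad \operatorname{Var}\{M(r)\mid\mathcal F\}\le C(1+r)\delta^4/d .\tag{17}$$
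The second bound holds because the variance of a Gaussian maximum is at most the largest variance of its terms.

The $g_d$ are bounded by Lemma 6.5. Apply Chebyshev's inequality at $r=1,2,4,\dots$. For large $C_3$, it shows that $M(r)\le C_3r\delta^2$ for all $1\le r\le\ell/2$, with probability at least $1-C/C_3^2-o(1)$. Since $\Psi(\hat v)\ge-o(\delta^2)$, we conclude that $|\hat v|=O_P(\delta)$.

*Step 4: fixed dimension.* The process $n^{2/3}X_n(n^{-1/3}v)$ is the empirical process of the centred functions
$$n^{1/6}z_1\{1(\varepsilon<0)-1(\varepsilon<n^{-1/3}z^Tv)\}.$$
For $|v|\le r$ these form a VC class with envelope $n^{1/6}|z_1|\,1(|\varepsilon|\le rn^{-1/3}|z|)$. The envelope has bounded second moment and satisfies the Lindeberg condition. The increment variances are at most $C|v-v'|$ and tend to $\omega|v-v'|$.

By Theorem 19.28 of van der Vaart (2000), $n^{2/3}\Psi(n^{-1/3}v)$ converges weakly on compact sets to $(2s\sqrt\omega/f_0)B(v)-|v|^2$. This limit has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Their argmax theorem (Theorem 2.7), together with (16), tightness and Brownian scaling, proves part 1.

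*Step 5: growing dimension.* Put $A=2sg_*\sqrt\omega/f_0$. By (17) and Lemma 6.5, for each fixed $r$,
$$\frac{2s}{f_0}\,\frac{M(r)}{\delta^2}=A\sqrt r+o_P(1).$$
By monotonicity this holds uniformly on bounded intervals.

The function $A\sqrt r-r^2$ is strictly concave. Its maximizer satisfies
$$r^3=\frac{A^2}{16}=\frac{\mu_3s^2}{4f_0}\sqrt{\frac2\pi}\sqrt{\frac{27}2}=r_*^3 ,$$
and its maximum is $3r_*^2$. Put $\hat r=|\hat v|/\delta$. Then (16) gives
$$3r_*^2-o_P(1)\le\Psi(\hat v)/\delta^2\le A\sqrt{\hat r}-\hat r^2+o_P(1).$$
Hence $\hat r=r_*+o_P(1)$, which proves (5).

The same display gives $\Psi(\hat v)/\delta^2=3r_*^2+o_P(1)$. The maximal quantile covariance is $\|\hat\gamma_1\|_n$, and $c_n=s^2+O_P(n^{-1/2})$. So (15) proves (6).

Finally, the law of $\hat\gamma_1$ is invariant under orthogonal maps that fix $\gamma$. Its component orthogonal to $\gamma$ thus has a uniformly distributed direction, and length $\{r_*+o_P(1)\}\delta$. One coordinate of a uniform unit vector in $\mathbb R^{d-1}$, multiplied by $\sqrt d$, is asymptotically standard normal. This proves (7). ∎

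### 6.6 Proof of Theorem 4.3

Step 2 above gives $|h_1-\tilde h|\le CD^{1/3}$. By induction, the rate follows from this claim: if $k<d$ and $|h_k-\tilde h|\le\sigma$, where $D\le\sigma\le\kappa^{1/4}$, then
$$|h_{k+1}-\tilde h|\le C\sigma',\qquad \sigma'=(\sigma^2D)^{1/3}.$$
The bounds on $\sigma$ imply
$$D\le\sigma'\le\sigma,\qquad \eta(\sigma)+\sigma\kappa^{1/4}\le C\sigma',\qquad \sigma\eta(\sigma')\le C\sigma'^2 .\tag{18}$$

Let $V$ be the space of admissible directions. Put $q=\tilde\gamma-\hat\gamma_k$, and let $p$ be the orthogonal projection of $q$ onto $V$. Lemma 6.3, applied to the fit $h_k$, shows that $q=q_0+O\{\eta(\sigma)\}$, where $q_0\perp\hat\phi_1,\dots,\hat\phi_k$ and $|q_0|\le\sigma$. Since $\hat\Sigma^{-1}q_0\in V$, (9) and (18) give $|q-p|\le C\sigma'$.

If $p\ne0$, Lemma 6.3 shows that a line fit in direction $p$ has increment $p+O\{\eta(\sigma')\}$. Let $h$ be the line fit selected by PQR, and let $u\in V$ be its increment. Maximality of $\|u\|_n$, with (9) and (18), yields
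$$|u|^2\ge|p|^2-C\sigma\eta(\sigma')-C\sigma^2\sqrt\kappa\ \ge\ |p|^2-C\sigma'^2 .$$
This is trivially true when $p=0$.

Put $\Delta=|h-\tilde h|$. By Lemma 6.3, $\Delta+|u|\le C\sigma$. The first-order conditions at $h$ and (12) show that the intercepts of $h$ and $\tilde h$ differ by at most $C\eta(\Delta)$. They also give
$$|u^T(u-p)|=|u^T(u-q)|\le C\sigma\eta(\Delta).$$
Therefore
$$|u-p|^2=|p|^2-|u|^2+2u^T(u-p)\le C\{\sigma'^2+\sigma\eta(\Delta)\}.$$
Add $|p-q|^2$ and the squared difference of the intercepts. Since $\eta(\Delta)\le C\sigma$, we obtain
$$\Delta^2\le C\big(\sigma'^2+\sigma\Delta^2+\sigma'^{3/2}\sqrt\Delta\big).$$
As $\sigma\to0$, this forces $\Delta\le C\sigma'$. The refit $h_{k+1}$ minimizes $L_n$ over an affine subspace containing $h$, so Lemma 6.3 proves the claim.

For $K\ge2$ the exponent is at least $5/9>1/2$. Using (12) at $h=0$, we get
$$\hat\gamma_K-\gamma=-G_z(0)/f_0+o_P(\sqrt\kappa).$$
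Given the $\varepsilon_i$ and $W_i$, the vector $\sqrt n\,G_z(0)$ is $N(0,\nu_nI_d)$, where $\nu_n=P_nW^2\{1(\varepsilon<0)-\tau\}^2\to\tau(1-\tau)$ in probability. Both remaining statements follow. ∎

### 6.7 Proof of Corollary 4.4

Let $\gamma_d$ be the projection of $\gamma$ onto $S_d$ in $\|\cdot\|_Z$. The variable $\int Z(\gamma-\gamma_d)$ is Gaussian with variance $b_d^2$, and it is independent of the scores. Absorb it into the error, and move the $\tau$-quantile of the sum into the intercept.

The resulting model has slope $\gamma_d$ and satisfies (C1)–(C3) uniformly in large $d$. Since $b_d\to0$, its signal size tends to $s$ and its error density at zero tends to $f_0$. Now apply Theorems 4.2 and 4.3 to the identity
$$\|\hat\gamma_K-\gamma\|_Z^2=b_d^2+\|\hat\gamma_K-\gamma_d\|_Z^2 .\qquad ∎$$
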